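# The Limits of Restricted Nash Learning with an Unknown Sampling Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Fisch, Dann and Agarwal (2025) showed that a restricted pessimistic Nash policy nearly ties with, or beats, every policy covered by the preference data. Their estimator is defined through the policy that sampled the data. We determine when this knowledge can be removed. We assume a finite hypothesis class containing the true preference, opponents whose likelihood ratio to the sampler is at most an integer $B\ge2$, and a sample size that is arbitrarily large but cannot grow with the number of possible prompts. For general preferences, the best guaranteed win rate falls from $1/2$ to exactly $1/(2B)$, which can be approached without reading any label. We then classify every family of preferences that is closed under limits and under relabeling, deleting and duplicating responses. Given enough responses per training prompt, the guarantee can approach $1/2$ if and only if each comparison probability certifies either that the winner dominates the loser or that the winner is unbeatable. A mixture of two Bradley-Terry-Luce annotators already fails this test. Among transitive families, we also characterize those for which two responses per prompt suffice. All results are information-theoretic.

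## 1 Introduction

A preference model fitted to a fixed dataset is unreliable away from that dataset, and policy optimization exploits its errors (Gao et al., 2023). The usual theoretical goal is therefore to compete with every policy that the data cover. When preferences come from a reward, pessimism achieves this goal.

General pairwise preferences (Munos et al., 2023; Swamy et al., 2024) are harder, because a response has a value only relative to an opponent. Finding a Nash equilibrium requires data on every deviation from it (Cui and Du, 2022). Gupta et al. (2025) avoid this requirement by confining the opponent to policies covered by the sampling policy $\pi_{\rm data}$. Their *restricted pessimistic Nash* policy has a win rate of nearly $1/2$ or more against all such opponents. Huang et al. (2024) obtain a related guarantee through $\chi^2$ regularization.

Both methods need $\pi_{\rm data}$ itself, since it specifies the opponents at each prompt. Yet public datasets often contain responses from models that the learner cannot evaluate or query. For reward-based alignment, Barla et al. (2026) show that tabular coverage guarantees survive without knowledge of the sampler. We ask whether the restricted Nash guarantee survives too.

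We study a finite hypothesis class $\mathcal H$ that contains the true preference, opponents with $\pi\le B\pi_{\rm data}$ for an integer $B\ge2$, and $k\ge2$ responses per training prompt. The sample size may depend on $|\mathcal H|$ but not on the numbers of prompts and responses. We prove three results.

1. **The exact limit for general preferences.** Without the sampler, the best guaranteed win rate is $1/(2B)$ for every $k$. The lower bound holds on instances where the error term of Gupta et al. is zero. The matching upper bound uses no labels (Theorem 3.1).

2. **A characterization of the learnable families.** For each family of preferences closed under limits and under relabeling, deleting and duplicating responses, a condition on triples of responses decides whether the sampler is needed. If the condition fails, three responses and four hypotheses force a constant regret for every $k$. If it holds, the limiting regret is at most $3\varrho^k$, where $\varrho=(\sqrt B-1)/(\sqrt B+1)$ (Theorem 3.3).

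3. **When pairs suffice.** For transitive families of this kind, the limiting regret is either zero already at $k=2$, or equal to $\varrho^k$ up to a factor depending only on the family. Bradley-Terry-Luce (BTL) models with bounded rewards are in the first case, and deterministic rankings are in the second (Theorem 3.5).

The impossibility results of Cui and Du (2022) and Huang et al. (2024) concern unrestricted opponents. In ours, every opponent is covered.

## 2 Background

Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and responses. A *preference matrix* is a map $p:\mathcal Y^2\to[0,1]$ with $p(y,y')+p(y',y)=1$. We extend it bilinearly to distributions, so that $p(\nu,\nu)=1/2$ for all $\nu\in\Delta(\mathcal Y)$. A preference function assigns a matrix $p_x$ to each prompt, and a policy assigns a distribution $\pi_x$. For a prompt distribution $\rho$, we write $p(\pi,\pi')=\mathbb E_{x\sim\rho}\,p_x(\pi_x,\pi'_x)$.

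**Preference data.** The true preference function $p^\star$ belongs to a known finite class $\mathcal H$. The dataset has $n$ independent records. Each contains a prompt $x\sim\rho$, responses $Y_1,\dots,Y_k$ drawn i.i.d. from $\pi_{\rm data}(\cdot\mid x)$, and an independent Bernoulli label with mean $p^\star_x(Y_i,Y_j)$ for each $i<j$. Ordinary pairwise data have $k=2$.

**The restricted Nash guarantee.** Gupta et al. (2025, Definition 3.1 and Lemma 3.2) take an uncertainty set $\mathcal P\ni p^\star$. They call a set of policies covered at level $C\ge1$ if
$$\mathbb E_{\pi\otimes\pi'}(p_1-p_2)^2\le C\,\mathbb E_{\pi_{\rm data}\otimes\pi_{\rm data}}(p_1-p_2)^2$$
for all $\pi,\pi'$ in the set and all $p_1,p_2\in\mathcal P$. Without KL regularization, their estimator maximizes $\min_{\pi'}\min_{p\in\mathcal P}p(\pi,\pi')$, where $\pi'$ ranges over a convex covered set. Its win rate against each policy in that set is at least $1/2-2\sqrt{C\varepsilon}$. Here $\varepsilon$ is the diameter of $\mathcal P$ in $L_1(\pi_{\rm data}\otimes\pi_{\rm data})$.

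The policies with $\pi\le B\pi_{\rm data}$ pointwise are covered at level $C=B^2$ for every $\mathcal P$. We use them as opponents, and define
$$\mathrm{Reg}(\hat\pi)=\max_{\pi\le B\pi_{\rm data}}p^\star(\pi,\hat\pi)-\tfrac12 .$$
Throughout, $B\ge2$ and $k\ge2$ are integers. Standard likelihood bounds make $\varepsilon$ vanish as $\log|\mathcal H|/n\to0$. A learner that is given $\pi_{\rm data}$ and $\rho$ therefore has vanishing regret for arbitrary preferences.

**Learning without the sampler.** Our learners map the dataset to a policy. They know $\mathcal H$ and $B$, but cannot evaluate $\pi_{\rm data}$ or draw further responses from it. The minimax regret is
$$\mathrm{Reg}_n(\mathcal H)=\inf_{\text{learner}}\ \sup_{\rho,\ \pi_{\rm data},\ p^\star\in\mathcal H}\mathbb E\,\mathrm{Reg}(\hat\pi).$$

**Families of preferences.** A modeling assumption such as BTL specifies which matrices may occur. We call a nonempty collection $\mathcal F$ of preference matrices a *family* if it has two properties.

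- It is closed under relabeling, deleting and duplicating responses. That is, if $p\in\mathcal F$ is a matrix on $\mathcal Y$ and $\phi:\mathcal Y'\to\mathcal Y$ is any map from a finite set, then $p(\phi(\cdot),\phi(\cdot))\in\mathcal F$.
- It is closed under entrywise limits.

A collection with only the first property obeys the same bounds as its closure (Appendix B). The *regret floor* of $\mathcal F$ is
$$\mathfrak R_{\mathcal F}(B,k)=\sup_{h}\ \inf_{n}\ \sup_{|\mathcal H|\le h}\mathrm{Reg}_n(\mathcal H).$$
The last supremum runs over all finite $\mathcal X,\mathcal Y$ and all classes whose matrices lie in $\mathcal F$. The floor is nonnegative, since $\mathcal Y$ may be a single response.

## 3 Restricted Nash Learning without the Sampler

We start with an example and then state the results. Section 4 explains the method, and the proofs are in the appendices.

**An opponent that knows the sampler.** In the example of Gupta et al. (2025, Figure 2), response $y_1$ always beats $y_2$, and nothing is known about $y_3$. Now suppose that the sampler is uniform on $\{y_1,y_2\}$ for a random half of the prompts, and always returns $y_3$ on the rest. The data still never compare $y_3$ with another response.

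A learner that knows the sampler plays $y_1$ on the first kind of prompt and $y_3$ on the second, and no covered policy beats it. Any other learner must choose a distribution $\nu$ at a new prompt without knowing its kind. Consider what it takes to tie with the policy just described.

- If $y_3$ is a copy of $y_1$, it needs $\nu(y_2)=0$.
- If $y_3$ is a copy of $y_2$, it needs $\nu(y_1)\ge1/2$.
- If $y_3$ always beats both, it needs $\nu(y_3)\ge1/2$.

So $\nu=(1/2,0,1/2)$ is the only candidate. But if the preferences form the cycle $y_1\succ y_2\succ y_3\succ y_1$, the covered opponent that plays $y_2$ in place of $y_1$ beats this $\nu$ with probability $5/8$.

**General preferences.** With more responses, the loss becomes as large as it would be with no labels at all.

**Theorem 3.1 (Exact limit for general preferences).** *The family of all preference matrices has regret floor $\frac12-\frac1{2B}$. More precisely:*

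*(a) For all integers $L\ge2$ and $S\ge1$, there is a class of $B$ hypotheses on $S$ prompts and $LB$ responses with*
$$\mathrm{Reg}_n(\mathcal H)\ge\frac12\Big(1-\frac1L\Big)\Big(1-\frac1B\Big)-\frac nS .$$

*(b) For every finite $\mathcal H$, some learner that reads no labels has expected regret at most $\frac12-\frac1{2B}+\sqrt{2\log|\mathcal H|/n}$.*

In the instances of part (a), all hypotheses agree on the support of the sampler. With $\mathcal P=\mathcal H$, the policies on that support are thus covered with $C=1$ and $\varepsilon=0$. The lemma of Gupta et al. guarantees a win rate of $1/2$ against them. Without the sampler, the guarantee is at most $\frac1{2B}+\frac1{2L}+\frac nS$, which can be arbitrarily small.

A reference policy that covers the sampler does not remove the obstacle. For $L=2$, the uniform policy $\pi_{\rm ref}$ satisfies $\pi_{\rm data}\le2\pi_{\rm ref}$, and the regret is still at least $1/8-n/S$.

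**Which preferences require the sampler?** In the example, $y_1$ beats $y_2$, yet $y_2$ may do better against a third response. The learner also cannot fall back on always playing $y_1$, because $y_1$ may be beaten. This combination turns out to be the only obstacle.

**Definition 3.2 (Decisive family).** Fix a family $\mathcal F$ and a value $v\in[1/2,1]$.

- The value is *ordering* if $p(a,b)=v$ implies $p(a,z)\ge p(b,z)$, for all $p\in\mathcal F$ and all $a,b,z$.
- The value is *final* if $p(a,b)=v$ implies $p(a,z)\ge1/2$, for all $p\in\mathcal F$ and all $a,b,z$.

The family is *decisive* if every $v\in[1/2,1]$ is ordering or final. It is *transitive* if every such $v$ is ordering.

Transitivity here is a standard form of strong stochastic transitivity (cf. Tversky and Russo, 1969). Recall that $\varrho=(\sqrt B-1)/(\sqrt B+1)$.

**Theorem 3.3 (Characterization).** *Let $\mathcal F$ be a family.*

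*(a) If $\mathcal F$ is not decisive, there is $c_{\mathcal F}>0$ with the following property. For every $S$, some class of at most four hypotheses from $\mathcal F$, on $S$ prompts and three responses, has $\mathrm{Reg}_n(\mathcal H)\ge c_{\mathcal F}-n/S$ for all $B,k,n$. Hence $\mathfrak R_{\mathcal F}(B,k)\ge c_{\mathcal F}$.*

*(b) If $\mathcal F$ is decisive, then $\mathfrak R_{\mathcal F}(B,k)\le3\varrho^k$.*

*In particular, $\lim_{k\to\infty}\mathfrak R_{\mathcal F}(B,k)=0$ if and only if $\mathcal F$ is decisive.*

In many families, any response can be beaten by adding another. Then no attained value is final, so the guarantee can be recovered exactly when the family is transitive.

One might try to estimate the sampler first. The proof of (a) uses only $2^S$ candidate samplers. So for a family that is not decisive, a learner told that $\pi_{\rm data}$ lies in a class $\mathcal M$ needs $\Omega(\log|\mathcal M|)$ records in the worst case to reach regret $c_{\mathcal F}/2$, even though $|\mathcal H|\le4$.

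**When are pairs enough?** Two responses that never appear together can sometimes be ordered by comparing each with a common weaker response. This fails when the two comparisons have the same probability.

**Definition 3.4 (Saturation).** A transitive family *saturates with gap $g>0$* if it contains a matrix $p$ with responses $a,b,c$ such that
$$p(a,b)=\tfrac12+g\qquad\text{and}\qquad p(a,c)=p(b,c)\ge\tfrac12 .$$

**Theorem 3.5 (Transitive families).** *Let $\mathcal F$ be a transitive family.*

*(a) If $\mathcal F$ saturates with gap $g$, then $\frac g2\varrho^k\le\mathfrak R_{\mathcal F}(B,k)\le3\varrho^k$.*

*(b) If $\mathcal F$ does not saturate with any gap, then $\mathfrak R_{\mathcal F}(B,k)=0$ for all $k\ge2$.*

Since $\log(1/\varrho)=\Theta(1/\sqrt B)$, the floor in (a) decays on the scale $k\approx\sqrt B$. At that scale, a response of probability $1/B$ is still absent from most records.

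## 4 A Reduction to One Prompt

All three theorems follow from a Bayesian problem with one prompt and no dataset. For a matrix $p$ and $\mu,\nu\in\Delta(\mathcal Y)$, let
$$\mathrm{reg}(p,\mu,\nu)=\max_{\pi\in\Delta(\mathcal Y),\ \pi\le B\mu}p(\pi,\nu)-\tfrac12 .$$
The opponent is constrained separately at each prompt, so $\mathrm{Reg}(\hat\pi)=\mathbb E_{x\sim\rho}\,\mathrm{reg}(p^\star_x,\pi_{\rm data}(\cdot\mid x),\hat\pi_x)$.

**Value and leakage.** A *one-prompt prior* $\Lambda$ for $\mathcal F$ is a finitely supported law of $(p,\mu)$, with $p\in\mathcal F$ and $\mu$ on a common finite $\mathcal Y$. Draw $k$ responses from $\mu$ and label them using $p$. Let $Q_p$ be the law of the responses and labels given $p$, with $\mu$ averaged out. With $p'$ an independent copy of $p$, define
$$\mathrm{val}(\Lambda)=\min_{\nu\in\Delta(\mathcal Y)}\mathbb E\,\mathrm{reg}(p,\mu,\nu),\qquad \mathrm{leak}(\Lambda)=\mathbb E\,\mathrm{TV}(Q_p,Q_{p'}).$$
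The value is the regret of the best fixed answer. The leakage measures how much one record reveals about $p$. A prior with positive value and no leakage gives a lower bound.

**Lemma 4.1.** *Let $\mathcal H$ consist of the matrices in the support of $\Lambda$, each used at all of $S$ prompts. Then*
$$\mathrm{Reg}_n(\mathcal H)\ge\mathrm{val}(\Lambda)-n\,\mathrm{leak}(\Lambda)-n^2/S .$$
*If $\mathrm{leak}(\Lambda)=0$ and $p,\mu$ are independent under $\Lambda$, then $\mathrm{Reg}_n(\mathcal H)\ge\mathrm{val}(\Lambda)-n/S$. Both bounds hold even if $\rho$ is known to be uniform.*

Conversely, learning is possible whenever a large value forces leakage.

**Lemma 4.2.** *Suppose that $K\ge0$ and $\mathrm{val}(\Lambda)\le A+K\,\mathrm{leak}(\Lambda)$ for every one-prompt prior for $\mathcal F$. Then every finite class with matrices in $\mathcal F$ satisfies*
$$\mathrm{Reg}_n(\mathcal H)\le A+K\sqrt{2\log|\mathcal H|/n}.$$

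The sampler's complexity does not appear, because the proof counts only the information gained about $p^\star$. All our upper bounds on the floor come from this lemma. Each is therefore attained within $\eta>0$ once $n\ge n_0\log|\mathcal H|$, where $n_0$ depends only on $\mathcal F,B,k,\eta$.

**Choosing an answer.** For a decisive family, the learner simulates a plausible pair $(p',\mu')$ and draws many responses from $\mu'$. When leakage is small, $p'$ agrees with the truth on these responses. Their comparisons then identify either a nearly unbeatable response or one that nearly dominates the rest. In the second case, a Chebyshev polynomial shows that matching $k$ moments of the sampler makes the simulated winner nearly as strong as the real opponent.

## 5 Standard Preference Models

The results give the following floors. Each would be zero if the sampler and the prompt distribution were known.

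| Preferences | Regret floor |
|---|---|
| BTL with rewards in $[0,R]$ | $0$ |
| BTL with unbounded rewards, or deterministic rankings with ties | between $\varrho^k/4$ and $3\varrho^k$ |
| Equal mixture of two BTL annotators with rewards in $[0,R]$, $R>0$ | at least a positive constant depending only on $R$ |
| Arbitrary | exactly $\frac12-\frac1{2B}$ |

To verify the first three rows, let $\sigma$ be the logistic function and $\psi=\sigma-1/2$.

**Bounded rewards.** The matrices $p(a,b)=\sigma(r(a)-r(b))$ with rewards in $[0,R]$ form a transitive family. It does not saturate, because $p(a,c)=p(b,c)$ forces $r(a)=r(b)$.

**Unbounded rewards and rankings.** For $d\ge0$ and all $t$, we have $\sigma(t+d)-\sigma(t)\le2\psi(d/2)\le2\psi(d)$. Every BTL matrix therefore satisfies
$$p(b,z)-p(a,z)\le2\max\{p(b,a)-\tfrac12,\,0\}.$$
This inequality survives limits, so the closure of BTL is transitive. The closure contains the family of deterministic rankings with ties. Both families saturate with gap $1/2$, as the ranking $a\succ b\succ c$ shows.

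**Two annotators.** Give responses $a,b,c$ the reward pairs $(R,0)$, $(0,R)$ and $(0,R/2)$. Then $p(a,b)=1/2$, while strict concavity of $\psi$ on $[0,\infty)$ gives
$$p(b,c)-p(a,c)=\psi(R/2)-\tfrac12\psi(R)>0 .$$
So $1/2$ is not ordering. It is not final either, because a response with rewards $(0,0)$ ties with itself and can be beaten.

**A decisive family that is not transitive.** Take the family generated by the single matrix with $p(a,b)=0.6$, $p(a,c)=0.7$ and $p(b,c)=0.9$. The values $0.5$ and $0.9$ are ordering, and $0.6$ and $0.7$ are final. The value $0.6$ is not ordering. Thus the second clause of Definition 3.2 cannot be omitted.

## 6 Conclusion

The restricted Nash guarantee depends on knowing where the data came from. For general preferences, losing that knowledge lowers the guaranteed win rate to $1/(2B)$. The decisive families are exactly those in which more responses per prompt can replace it.

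These are worst-case statements. They do not conflict with the experiments of Gupta et al., where the reference policy is close to the sampler. Our learners come from minimax duality and are not claimed to be efficient, and the constant $n_0$ is not explicit. We leave open the exact constant in Theorem 3.5(a), and when pairs suffice for decisive families that are not transitive.

## Impact Statement

This work is theoretical. It gives a reason to release the generating model, or sampling access to it, together with a preference dataset.

## A Further Related Work

Recent work on offline preference games gives fast rates under unilateral coverage (Zhang et al., 2026) and optimization methods for a given uncertainty set (Ahmed et al., 2026). Inference-time methods (Hosseini et al., 2026; Hanneke et al., 2026) draw candidates from the reference policy at the test prompt, which is the access we remove. We know of no earlier lower bound or characterization for competing with covered opponents when the sampler is unknown.

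Our proofs use several known ideas.

- Hiding an unknown logging policy by randomizing it across many contexts is in the spirit of Robins and Ritov (1997).
- Lemma 4.2 combines minimax duality with a bound on total information, following Russo and Van Roy (2016) and Lattimore and Szepesvári (2019).
- Theorem 3.1(b) is a preference analogue of matching a demonstrator at a cost set only by the reward class (Syed and Schapire, 2007; Joshi et al., 2025).
- The Chebyshev argument and the quantity $\varrho^k$ appear in Linial and Nisan (1990). Wu and Yang (2019) develop the statistical use of moment matching.

Moment methods have also been applied to estimating pass@$N$ (Singh and Singh, 2026), where arXiv:2612.08876 finds a square-root transition. Those works estimate a number, whereas our learner must output a policy that ties with every covered opponent.

## B Proofs of Lemmas 4.1 and 4.2

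**Proof of Lemma 4.1.** Let $\rho$ be uniform. Draw $p^\star$ from the first marginal of $\Lambda$. Given $p^\star$, draw the distributions $\mu_x=\pi_{\rm data}(\cdot\mid x)$ independently from $\Lambda(\cdot\mid p^\star)$. Let $x_1,\dots,x_n$ be the training prompts and $x_0$ an independent test prompt. The worst-case regret is at least $\mathbb E\,\mathrm{reg}(p^\star,\mu_{x_0},\hat\pi_{x_0})$, and the integrand lies in $[-1/2,1/2]$.

The $n+1$ prompts are distinct except with probability at most $n^2/S$. Condition on distinct prompts. Given $p^\star=p$, the responses and labels of the $n$ records have law $Q_p^{\otimes n}$ and are independent of $\mu_{x_0}$. Replace them by a sample from $Q_{p'}^{\otimes n}$, where $p'$ is an independent copy of $p^\star$. This changes the expectation by at most $n\,\mathrm{leak}(\Lambda)$. Now $\hat\pi_{x_0}$ is independent of $(p^\star,\mu_{x_0})\sim\Lambda$, so the expectation is at least $\mathrm{val}(\Lambda)$. This proves the first bound.

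Under the extra assumptions, all hypotheses agree on every pair that can be sampled together. The sampler and the dataset are then jointly independent of $p^\star$, even if training prompts repeat. It suffices that $x_0\notin\{x_1,\dots,x_n\}$, which fails with probability at most $n/S$. ∎

**Collections that are not closed.** Upper bounds for the closure also hold for the collection. For lower bounds, take a prior for the closure with zero leakage. Replace its matrices by members of the collection within entrywise distance $\eta$, small enough to keep them distinct. The value changes by at most $\eta$, and the leakage becomes at most $k^2\eta$. Apply Lemma 4.1 and let $\eta\to0$ and $S\to\infty$ with $n$ fixed. This gives the same lower bound on the floor.

**Proof of Lemma 4.2.** We use the following minimax theorem (Fan, 1953). If $F(u,w)$ is continuous and convex in $u$ on a compact convex set, and concave in $w$ on a convex set, then $\min_u\sup_wF=\sup_w\min_uF$.

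There are finitely many datasets, so the maps from datasets to policies form a compact convex set. Expected regret is continuous and convex on this set. It therefore suffices to find a good learner for each finitely supported prior on $(\rho,\pi_{\rm data},p^\star)$.

Write record $t$ as $Z_t=(x_t,O_t)$, where $O_t$ contains the responses and labels. The chain rule gives $\sum_{t\le n}I(p^\star;Z_t\mid Z_{<t})\le\log|\mathcal H|$. Hence some $t\le n$ satisfies
$$I(p^\star;O_t\mid Z_{<t},x_t)\le\log|\mathcal H|/n. \tag{1}$$
Let $\Lambda_{z,x}$ be the law of $(p^\star_x,\pi_{\rm data}(\cdot\mid x))$ given $Z_{<t}=z$ and $x_t=x$. The learner reads $Z_{<t}=z$. At each prompt $x$, it outputs a minimizer in the definition of $\mathrm{val}(\Lambda_{z,x})$, choosing arbitrarily if $(z,x)$ has probability zero. Given the instance, $x_t\sim\rho$ is independent of $Z_{<t}$. So this learner's Bayes regret is $\mathbb E\,\mathrm{val}(\Lambda_{Z_{<t},x_t})$.

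Given $(z,x)$ and $p^\star_x=p$, the law of $O_t$ is the $Q_p$ associated with $\Lambda_{z,x}$. The triangle inequality, Pinsker's inequality and data processing give
$$\mathrm{leak}(\Lambda_{z,x})\le2\,\mathbb E\,\mathrm{TV}(Q_p,\mathbb EQ_{p'})\le\sqrt{2I(p^\star;O_t\mid Z_{<t}=z,\,x_t=x)} .$$
By Jensen's inequality and (1), the expected leakage is at most $\sqrt{2\log|\mathcal H|/n}$. The assumed bound on the value completes the proof. ∎

The same proof applies if $O_t$ keeps only the first response and $Q_p$ is the law of that response. The learner then reads no labels.

## C Proof of Theorem 3.1

**Part (a).** Let $\mathcal Y=[L]\times[B]$, viewed as $L$ blocks of $B$ responses. For $j\in[B]$, define
$$p_j\big((l,i),(l',i')\big)=\tfrac12+\tfrac12\,\mathbf 1\{l\ne l'\}\big(\mathbf 1\{i=j\}-\mathbf 1\{i'=j\}\big).$$
Draw $j\in[B]$ and $l\in[L]$ uniformly and independently. Set $p=p_j$ and let $\mu$ be uniform on block $l$. All comparisons within a block are fair coins, so the leakage is zero.

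The point mass on $(l,j)$ is at most $B\mu$. Against any fixed response, its win rate averaged over $(l,j)$ is $\frac12+\frac12(1-\frac1L)(1-\frac1B)$. This bounds the value from below, and the second part of Lemma 4.1 applies.

**Part (b).** Fix $\Lambda$, and put $\bar\mu_p=\mathbb E[\mu\mid p]$ and $\nu=\mathbb E\mu$. For each $(p,\mu)$, let $\pi\le B\mu$ be a best response to $\nu$, and put $\bar\pi_p=\mathbb E[\pi\mid p]$. Since $\bar\mu_p\ge\bar\pi_p/B$,
$$p(\bar\mu_p,\bar\pi_p)\ge\frac1B\,p(\bar\pi_p,\bar\pi_p)=\frac1{2B}.$$
Consequently,
$$\mathbb E\,p(\pi,\nu)=\mathbb E\,p(\bar\pi_p,\nu)\le1-\frac1{2B}+\mathbb E\,\mathrm{TV}(\bar\mu_p,\bar\mu_{p'}).$$
The last term is the leakage of one unlabeled response. Apply the label-free version of Lemma 4.2 with $K=1$.

Letting $L,S\to\infty$ in (a) and $n\to\infty$ in (b) identifies the floor. ∎

## D Proof of Theorem 3.3

### D.1 Families that are not decisive

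Let $v$ be neither ordering nor final. Then $\mathcal F$ contains a matrix $p$ with responses $a,b,c$, and a matrix $\tilde p$ with responses $\tilde a,\tilde b,e$, such that
$$p(a,b)=\tilde p(\tilde a,\tilde b)=v,\qquad d:=p(b,c)-p(a,c)>0,\qquad \tilde p(e,\tilde a)>\tfrac12 .$$
Write $[a,b,c]$ for the matrix on $\{y_1,y_2,y_3\}$ whose responses are copies of $a,b,c$, and similarly for other triples from $p$ or from $\tilde p$. We use the following four members of $\mathcal F$:
$$\begin{aligned}v>\tfrac12:&\quad[a,b,a],\ \ [a,b,b],\ \ [\tilde a,\tilde b,e],\ \ [a,b,c];\\ v=\tfrac12:&\quad[\tilde a,\tilde a,e],\ \ [e,e,\tilde a],\ \ [a,b,c],\ \ [b,a,c].\end{aligned}$$

Let $\alpha=d/2\le1/2$. Independently of the matrix, let $\mu$ be uniform on $\{y_1,y_2\}$ with probability $\alpha$, and the point mass on $y_3$ otherwise. All four matrices have $(y_1,y_2)$ entry $v$, so the leakage is zero for any weights on them.

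Put $\pi_1=(\alpha,0,1-\alpha)$ and $\pi_2=(0,\alpha,1-\alpha)$. Since $B\ge2$, each of the four matrices $q$ satisfies
$$R_q(\nu):=\mathbb E_\mu\,\mathrm{reg}(q,\mu,\nu)=\max_{i=1,2}q(\pi_i,\nu)-\tfrac12 .$$
Suppose that some $\nu=(\nu_1,\nu_2,\nu_3)$ has $R_q(\nu)\le0$ for all four. We use one identity repeatedly. If $\pi$ and $\nu$ are supported on copies of two responses $w,w'$, then
$$q(\pi,\nu)-\tfrac12=\big(q(w,w')-\tfrac12\big)\big(\pi(w)-\nu(w)\big),$$
where $\pi(w)$ and $\nu(w)$ are the total masses on copies of $w$.

*Case $v>1/2$.* Compare $\nu$ with $\pi_1$. The first three matrices give, in turn, $\nu_2=0$, $\nu_1\ge\alpha$ and $\nu_3\ge1-\alpha$. Thus $\nu=\pi_1$. For $q=[a,b,c]$, we then have
$$q(\pi_2,\nu)-\tfrac12=\alpha(1-\alpha)d-\alpha^2\big(v-\tfrac12\big)\ge\alpha d/4>0,$$
which is a contradiction.

*Case $v=1/2$.* The first two matrices give $\nu_3\ge1-\alpha$ and $\nu_1+\nu_2\ge\alpha$, so both are equalities. For $q=[a,b,c]$, we get $q(\pi_2,\nu)-\frac12=(1-\alpha)d\,\nu_1$. For $q=[b,a,c]$, we get $q(\pi_1,\nu)-\frac12=(1-\alpha)d\,\nu_2$. One of these is positive, which is again a contradiction.

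By compactness, $c_{\mathcal F}:=\min_\nu\max_qR_q(\nu)$ is positive. It does not depend on $B$ or $k$. Each $R_q$ is convex, so the minimax theorem provides weights on the four matrices for which the prior has value $c_{\mathcal F}$. The second part of Lemma 4.1 proves (a). ∎

### D.2 Tools for the upper bounds

Fix a one-prompt prior $\Lambda$ with leakage $\ell$. Let $(p,\mu)$ and $(p',\mu')$ be independent draws from it, and put $\kappa_p=\mathbb E[\mu\otimes\mu\mid p]$.

**Simulated comparisons are accurate.** Suppose that $(Y,Y')$ has law $\kappa_{p'}$ given $(p,p')$. Then for $\xi>0$,
$$\Pr\big(|p(Y,Y')-p'(Y,Y')|>\xi\big)\le2\ell/\xi. \tag{2}$$
To see this, write $(\kappa;q)$ for the law of a pair drawn from $\kappa$ together with its label under $q$. Then
$$\begin{aligned}\mathbb E_{\kappa_{p'}}|p-p'|&=\mathrm{TV}\big((\kappa_{p'};p'),(\kappa_{p'};p)\big)\\&\le\mathrm{TV}\big((\kappa_{p'};p'),(\kappa_p;p)\big)+\mathrm{TV}(\kappa_p,\kappa_{p'})\le2\,\mathrm{TV}(Q_p,Q_{p'}).\end{aligned}$$
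Average over $(p,p')$ and apply Markov's inequality.

**Level sets.** For a fixed $\nu$, let $U_s=\{y:p(y,\nu)>s\}$. Since $p(\pi,\nu)=\int_0^1\pi(U_s)\,ds$,
$$\tfrac12+\mathrm{val}(\Lambda)\le\mathbb E\int_0^1\min\{1,B\mu(U_s)\}\,ds. \tag{3}$$

**Many draws.** Let $\varphi\le1$ be continuous on $[0,1]$ with $\varphi(0)=0$, and let $\delta>0$. Then for some integer $m\ge2$,
$$1-(1-t)^m\ge\varphi(t)-\delta\qquad\text{for all }t\in[0,1]. \tag{4}$$
Indeed, $\varphi\le\delta$ near $0$, and the left side tends to $1$ uniformly elsewhere.

**A Chebyshev polynomial.** Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
$$T(t)=T_k\Big(\frac{B+1-2Bt}{B-1}\Big),\qquad\tau=T(0)=\frac{\varrho^{-k}+\varrho^k}2,$$
$$P(t)=\frac{\tau-T(t)}{\tau+1},\qquad\gamma=\frac{\tau-1}{\tau+1}.$$
On $[1/B,1]$ we have $|T|\le1$, so $\gamma\le P\le1$. On $[0,1/B]$, the polynomial $P$ is concave and increases from $0$ to $\gamma$. Therefore
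$$P(0)=0\qquad\text{and}\qquad\gamma\min\{1,Bt\}\le P(t)\le1\ \text{ on }[0,1]. \tag{5}$$

### D.3 Decisive families

Fix $\delta>0$. As $q$ ranges over $\mathcal F$ and $a,b,z$ over its responses, define
$$D_1=\{q(a,b):q(a,z)\le q(b,z)-\delta\},\qquad D_2=\{q(a,b):q(a,z)\le\tfrac12-\delta\}.$$
These sets are compact, because the $3\times3$ members of $\mathcal F$ form a compact set. By decisiveness, no $v\in[1/2,1]$ lies in both. Hence there is $\xi>0$ such that every $v\in[1/2,1]$ is at distance more than $\xi$ from at least one of them.

Let $V_1$ be the set of $v\in[1/2,1]$ at distance more than $\xi$ from $D_1$, and let $V_2=[1/2,1]\setminus V_1$. Whenever $q\in\mathcal F$ and $|q(a,b)-v|\le\xi$, we have for all $z$:
$$v\in V_1\ \Rightarrow\ q(a,z)\ge q(b,z)-\delta,\qquad v\in V_2\ \Rightarrow\ q(a,z)\ge\tfrac12-\delta. \tag{6}$$

Choose $m$ from (4) with $\varphi=P$. Draw $Y_1,\dots,Y_m$ i.i.d. from $\mu'$, and let $E$ be the event $p'(Y_1,Y_2)\in V_2$. These variables are independent of $(p,\mu)$.

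*Case 1: $\Pr(E)\ge\delta/m^2$.* Let $\nu$ be the law of $Y_1$ given $E$. By (2) and (6),
$$\mathrm{val}(\Lambda)\le\mathbb E\big[\max_zp(z,Y_1)-\tfrac12\ \big|\ E\big]\le\delta+\frac{2m^2\ell}{\xi\delta}.$$

*Case 2: $\Pr(E)<\delta/m^2$.* Form a tournament on $[m]$ in which each edge $i\to j$ has $p'(Y_i,Y_j)\ge1/2$, breaking ties by index. A vertex of maximum out-degree reaches every other vertex in at most two steps (Landau, 1953). Let $W$ be the response at the first such vertex, and let $\nu$ be the law of $W$. Since $W$ is independent of $p$,
$$\mathbb E\,p(W,\nu)=\mathbb E\,p(\nu,\nu)=\tfrac12 .$$

By (2) and a union bound, the following holds except with probability at most $\delta+2m^2\ell/\xi$: every edge has its $p'$-value in $V_1$ and its $p$-value within $\xi$ of that. On this event, (6) gives $p(W,\nu)\ge\max_ip(Y_i,\nu)-2\delta$. Thus
$$\mathbb E\max_ip(Y_i,\nu)\le\tfrac12+3\delta+2m^2\ell/\xi. \tag{7}$$

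We now bound the same quantity from below. The set $U_s$ depends only on $p$. For $1\le j\le k$, the conditional means of $\mu(U_s)^j$ and $\mu'(U_s)^j$ given $(p,p')$ are the probabilities, under $Q_p$ and $Q_{p'}$, that the first $j$ responses lie in $U_s$. They differ by at most $\mathrm{TV}(Q_p,Q_{p'})$. Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. Using (4), then this moment comparison, then (5) and (3), we obtain
$$\begin{aligned}\mathbb E\max_ip(Y_i,\nu)&=\mathbb E\int_0^1\big[1-(1-\mu'(U_s))^m\big]\,ds\\&\ge\mathbb E\int_0^1P(\mu'(U_s))\,ds-\delta\\&\ge\mathbb E\int_0^1P(\mu(U_s))\,ds-\delta-\|P\|_1\ell\\&\ge\gamma\big(\tfrac12+\mathrm{val}(\Lambda)\big)-\delta-\|P\|_1\ell .\end{aligned}$$

Combine this with (7). In both cases,
$$\mathrm{val}(\Lambda)\le\frac1{2\gamma}-\frac12+\frac{4\delta}\gamma+K\ell,$$
where $K$ depends only on $\mathcal F,B,k,\delta$. Apply Lemma 4.2, and let $n\to\infty$ and then $\delta\to0$. This gives
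$$\mathfrak R_{\mathcal F}(B,k)\le\frac1{\tau-1}=\frac{2\varrho^k}{(1-\varrho^k)^2}.$$
If $\varrho^k\le1/6$, the right side is at most $3\varrho^k$. Otherwise, $\mathfrak R_{\mathcal F}(B,k)\le1/2<3\varrho^k$. ∎

## E Proof of Theorem 3.5

### E.1 Families that saturate

The upper bound is Theorem 3.3(b). For the lower bound, take $p,a,b,c$ from Definition 3.4. Since $p(b,c)\ge1/2$, transitivity gives $p(b,a)\ge p(c,a)$. Hence $p(a,c)=p(b,c)\ge1/2+g$.

Let $1/B=t_0<\dots<t_k=1$ be the extremal points of $T$, so that $T(t_i)=(-1)^i$. The Lagrange weights for evaluation at $0$ are $\lambda_i=\prod_{l\ne i}t_l/(t_l-t_i)$, and $\lambda_i$ has sign $(-1)^i$. Every polynomial $f$ of degree at most $k$ satisfies
$$\sum_i\lambda_if(t_i)=f(0). \tag{8}$$
Taking $f=1$ and $f=T$ gives $\sum_i\lambda_i=1$ and $\sum_i|\lambda_i|=\tau$.

Let $q_1=[a,b,c]$ and $q_2=[b,a,c]$. Draw $j\in\{1,2\}$ uniformly and use the matrix $q_j$. Independently, draw $i$ with probability $|\lambda_i|/\tau$. Let $y^\circ=y_j$ if $i$ is even, and $y^\circ=y_{3-j}$ if $i$ is odd. The sampler $\mu$ puts mass $t_i$ on $y^\circ$ and the rest on $y_3$.

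*The leakage is zero.* No record contains both $y_1$ and $y_2$, and $q_1,q_2$ agree on all other pairs. So it suffices to compare the laws of the responses. A sequence consisting only of $y_3$ has the same probability under both hypotheses. For a sequence with $l\ge1$ copies of $y_1$ and $k-l$ copies of $y_3$, the two probabilities differ by
$$\tau^{-1}\sum_i\lambda_it_i^l(1-t_i)^{k-l},$$
which is zero by (8). Sequences containing $y_2$ are symmetric.

*The value is positive.* The opponent may play $y^\circ$, because $t_i\ge1/B$. Against $y_3$, its win rate exceeds $1/2$ by at least $g$. Against either $y_1$ or $y_2$, the average excess is
$$\frac g2\big(\Pr(i\text{ even})-\Pr(i\text{ odd})\big)=\frac g{2\tau}\ge\frac g2\varrho^k .$$
Thus $\mathrm{val}(\Lambda)\ge g\varrho^k/2$. Apply Lemma 4.1 and let $S\to\infty$. ∎

### E.2 Families that do not saturate

Fix $\delta>0$. There is $\xi>0$ such that, for all $q\in\mathcal F$ and all $a,b,c,z$,
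$$q(b,c)\ge\max\{\tfrac12,\,q(a,c)\}-2\xi\quad\Longrightarrow\quad q(b,z)\ge q(a,z)-\delta. \tag{9}$$
Otherwise, compactness of the $4\times4$ members gives $q\in\mathcal F$ with $q(b,c)\ge\max\{1/2,q(a,c)\}$ and $q(b,z)<q(a,z)$. Transitivity then forces $q(a,b)>1/2$, and hence $q(a,c)\ge q(b,c)$. So $q(a,c)=q(b,c)\ge1/2$, and the family saturates.

Use the notation of Appendix D.2, and choose $m$ from (4) with $\varphi(t)=\min\{1,Bt\}$. Draw $Y_0$ from the first marginal of $\kappa_{p'}$, and then $Y_1,\dots,Y_m$ i.i.d. from $\kappa_{p'}(\cdot\mid Y_0)$. Let $W$ maximize $p'(y,Y_0)$ over $y\in\{Y_0,\dots,Y_m\}$, breaking ties by index, and let $\nu$ be its law. As before, $\mathbb E\,p(W,\nu)=1/2$.

Since $\kappa_{p'}$ is symmetric, each pair $(Y_i,Y_0)$ with $i\ge1$ has law $\kappa_{p'}$. By (2), $p$ and $p'$ agree within $\xi$ on all these pairs, except with probability at most $2m\ell/\xi$. When they do, (9) applies with $q=p$, $a=Y_i$, $b=W$ and $c=Y_0$. Hence
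$$\mathbb E\max_{i\ge1}p(Y_i,\nu)\le\tfrac12+\delta+2m\ell/\xi. \tag{10}$$

For a distribution $\kappa$ on pairs and a set $U\subseteq\mathcal Y$, define
$$G(\kappa,U)=\sum_y\min\{\kappa(\{y\}\times\mathcal Y),\ B\kappa(\{y\}\times U)\}.$$
This function is concave in $\kappa$ and $2B$-Lipschitz in total variation. It also satisfies $G(\mu\otimes\mu,U)=\min\{1,B\mu(U)\}$. Apply (4) given $Y_0$, then the Lipschitz bound, then Jensen's inequality and (3):
$$\begin{aligned}\mathbb E\max_{i\ge1}p(Y_i,\nu)&\ge\mathbb E\int_0^1G(\kappa_{p'},U_s)\,ds-\delta\\&\ge\mathbb E\int_0^1G(\kappa_p,U_s)\,ds-\delta-2B\ell\\&\ge\tfrac12+\mathrm{val}(\Lambda)-\delta-2B\ell .\end{aligned}$$
Together with (10), this gives $\mathrm{val}(\Lambda)\le2\delta+(2m/\xi+2B)\ell$. By Lemma 4.2, the floor is at most $2\delta$. Since $\delta$ was arbitrary, the floor is zero. ∎
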